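\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\toP}{\xrightarrow{\Pp}}

\title{Which weight laws give bulk-edge sticking in softmax attention?\\
A sixth-moment tail condition and a skewness threshold}
\author{Claude}
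\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian query and key weights, the nonleading singular values of
row-softmax attention stick to the upper bulk edge for every row-isometric
input \cite{Jerschow}. This paper determines all laws of i.i.d.\ standardized
weights for which that statement is true. There are exactly two obstructions.
The first is a tail condition, independent of the temperature, that lies at
the sixth moment rather than the fourth. For tails of order
$x^{-6}(\log x)^\lambda$ it holds precisely when $\lambda<5/2$. If it fails,
there is an input for which $s_2(A)$ does not even tend to zero. If it holds,
the bulk law is the Gaussian one for every input, and at most one non-Perron
singular value lies above the upper edge. This outlier is the second
obstruction. It is produced by the skewness of the weights together with a
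cubic statistic of the input, and it can occur for bounded weights. Its
threshold and location are found explicitly. The proof compares the doubly
compressed attention matrix with its Gaussian counterpart, one weight matrix
at a time.
\end{abstract}

\section{Introduction}

Let $A$ be the $\ell\times\ell$ softmax attention matrix of an input $X$ with
orthonormal rows, in the proportional regime and at fixed inverse temperature
$\beta$. For Gaussian weights, the squared singular values of $\sqrt\ell A$
have a limiting law $\nu_\infty$ \cite{HCK}, and Jerschow \cite{Jerschow}
proved that
\begin{equation}\label{eq:sticking}
 \ell s_k(A)^2\toP E_+:=\max\operatorname{supp}\nu_\infty
 \qquad\text{for every fixed }k\ge2 .
\end{equation}
The result holds for all such $X$, because rotational invariance removes $X$
from the problem at the outset. For any other weight law the input remains.

This paper asks for which weight laws \eqref{eq:sticking} still holds for every
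input. For a matrix with i.i.d.\ entries, the largest singular value sticks to
the edge under a finite fourth moment \cite{YBK,BSY}. The answer for attention
differs in two ways. A finite sixth moment gives enough tail decay, but no
lower moment does. Moreover, no tail assumption suffices by itself, since
there is also a sharp upper bound on the skewness.

Both effects have short explanations. Suppose that the weights have tail index
$\alpha$. The largest key weight has order $\ell^{2/\alpha}$, and the largest
query weight in the same column has order $\ell^{1/\alpha}$. For $\alpha<6$
their product overwhelms the normalization of the scores, and one query can
attend almost entirely to one key. As for skewness, \cite{Jerschow} finds two
low-rank structures in the exponentiated scores and removes both by projecting
out the constant vector on each side. A nonzero third cumulant creates a third
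structure, in the direction $(\sum_rX_{ir}^3)_{i\le\ell}$. Its size is exactly
that of the bulk, and the projections do not remove it.

The closest edge result for non-Gaussian weights is that of Benigni and
P\'ech\'e \cite{BP}. They treat entrywise functions of a product of two
i.i.d.\ matrices with vanishing third moments and tails bounded by
$e^{-cx^\alpha}$, $\alpha>1$, and find outliers governed by the kurtosis. In
the present model the kurtosis has no effect on the limit. Norms and spikes of
related kernel matrices are studied in \cite{FM,WWF,CWKM}, a global law with
heavy-tailed weights in \cite{GP}, and Gaussian equivalence for several
attention heads in \cite{HK}. The local law used in \cite{Jerschow} is that of
\cite{FMPW}, and it has since been complemented by Tracy--Widom limits
\cite{CL,MFM,MYZ}. These theorems assume independent samples with moments of
all orders. Neither assumption is available here. The queries are uncorrelated
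but in general dependent, and for power-law weights the exponentiated scores
have infinite mean.

The proof therefore uses no local law beyond the Gaussian result. The weights
are truncated at levels adapted to the columns of the key matrix, and are then
interpolated to Gaussian ones. The control of the interpolation by a cumulant
expansion and a trace inequality follows the approach of Brailovskaya and van
Handel to sums of independent matrices \cite{BvH}; see also \cite{Tropp,BDM}
for further universality results. Because the matrix here depends nonlinearly
on the weights, higher derivatives appear. The double compression of
\cite{Jerschow} makes the second derivatives negligible, and the third
derivatives add up to the spike.

\paragraph{Organization.}
Section~\ref{sec:model} contains the results, and Section~\ref{sec:map} the
formula for the outlier. Sections~\ref{sec:tail} and~\ref{sec:normalizer} bound
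the scores and remove the normalization. Sections~\ref{sec:keys}
and~\ref{sec:replace} prove the comparison with Gaussian weights.
Section~\ref{sec:spike} treats the spiked Gaussian model, and
Section~\ref{sec:completion} assembles these steps.
Section~\ref{sec:necessity} shows that the tail condition is necessary.
Section~\ref{sec:square} gives examples.

\section{Model and main results}\label{sec:model}

Fix $\beta>0$ and a real random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$.
As $\ell$ runs through the positive integers, let $d\ge\ell$ and $p$ satisfy
\[
 \ell/d\to\gamma\in(0,1],\qquad p/d\to\psi\in(0,\infty),\qquad
 \rho:=\gamma/\psi .
\]
An \emph{input} is a deterministic sequence $X=X_\ell\in\R^{\ell\times d}$ with
$XX^\top=I_\ell$. The entries of $W^Q,W^K\in\R^{d\times p}$ are independent
copies of $\xi$, and
\[
 Q=XW^Q,\qquad K=XW^K,\qquad S=\frac{QK^\top}{\sqrt p},\qquad
 A_{ij}=\frac{e^{\beta S_{ij}}}{\sum_{j'}e^{\beta S_{ij'}}}.
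\]
Put $u=\ell^{-1/2}\one$ and $P=I-uu^\top$. The empirical law of the squared
singular values of a matrix $Y$ is denoted by $\nu_Y$.

Let $M_\ell$ and $M'_\ell$ be independent, each the maximum of $\ell$
independent copies of $|\xi|$, and set
\[
 \pi_\ell(x):=\ell\,\Pp(M_\ell M'_\ell>x).
\]
The tail condition is
\begin{equation}\label{eq:T}
 \pi_\ell\bigl(\sqrt\ell\log\ell\bigr)\longrightarrow0. \tag{T}
\end{equation}
By Lemma~\ref{lem:T}, it follows from $\E\xi^6<\infty$, and it implies
$\E|\xi|^\alpha<\infty$ for all $\alpha<6$. In particular
$\kappa_3:=\E\xi^3$ exists under \eqref{eq:T}. The input enters through
\[
 c_i:=\sum_{r=1}^dX_{ir}^3,\qquad
 V(X):=\frac1\ell\norm{Pc}^2\in[0,1],\qquad
 \theta_\ell:=\frac{\beta^3\sqrt\rho}{6}\,\kappa_3^2\,V(X).
\]
Finally, with $a=e^{\beta^2}-1-\beta^2$ and $b=\beta^2$, define
\[
 \cK(\theta):=\theta+\frac a\theta+\frac{b\theta}{\theta^2-\rho b},
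 \qquad\theta>\sqrt{\rho b}.
\]
This function is strictly convex and has a unique minimizer $\theta_*$.
Lemma~\ref{lem:map} shows that $\cK(\theta_*)^2=E_+$.

\begin{theorem}[The upper edge for general weights]\label{thm:main}
Assume \eqref{eq:T}. For every input, $\nu_{\sqrt\ell A}\Rightarrow\nu_\infty$
in probability, and
\[
 \sqrt\ell\,s_2(A)-\cK\bigl(\max\{\theta_\ell,\theta_*\}\bigr)\toP0 .
\]
Moreover, for every deterministic sequence $3\le k_\ell=o(\ell)$,
\[
 \max_{3\le k\le k_\ell}\bigl|\ell s_k(A)^2-E_+\bigr|\toP0 .
\]
\end{theorem}

Let $X^\pm$ be the input whose $i$th row is $(-1)^ie_i^\top$.

\begin{theorem}[Necessity of the tail condition]\label{thm:necessity}
Assume only $\E\xi=0$ and $\E\xi^2=1$. If $s_2(A)\toP0$ for the input $X^\pm$,
then \eqref{eq:T} holds.
\end{theorem}

Since $V(X^\pm)\to1$, the two theorems give the classification.

\begin{corollary}\label{cor:iff}
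Bulk-edge sticking \eqref{eq:sticking} holds for every input if and only if
\[
 \eqref{eq:T}\text{ holds}\qquad\text{and}\qquad
 (\E\xi^3)^2\le\frac{6\theta_*}{\beta^3\sqrt\rho}.
\]
It holds for every input as soon as it holds for $X^\pm$.
\end{corollary}

\begin{remark}[A dichotomy]
If $s_2(A)\toP0$ for $X^\pm$ at one value of $\beta$, then $s_2(A)$ has exact
order $\ell^{-1/2}$ for all inputs and all $\beta$. For symmetric $\xi$ and
$X=[I_\ell\ 0]$, the matrix $A$ has the same law as for $X^\pm$. In that case
$s_2(A)\toP0$, \eqref{eq:T} and \eqref{eq:sticking} are all equivalent.
\end{remark}

\begin{remark}[Dependence on the input]
One has $V(X)=0$ for $X=[I_\ell\ 0]$, and $V(X)\to0$ whenever
$\max|X_{ir}|\to0$. The skewness outlier is invisible in these two standard
cases. If half of the rows are coordinate vectors and the others are
delocalized, then $V(X)\to1/4$.
\end{remark}

\paragraph{Notation and standard inequalities.}
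The norm $\norm\cdot$ is Euclidean for vectors and the operator norm for
matrices. We write $B^{\circ k}$ for an entrywise power, $B_{i\cdot}$ and
$B_{\cdot h}$ for rows and columns, $D[x]$ for the diagonal matrix with diagonal
$x$, and $J$ for an all-ones matrix. The indices range over $i,j\le\ell$,
$r\le d$ and $h\le p$. ``With high probability'' means with probability tending
to one. The relation $U\lesssim U'$ means $U\le\ell^{o(1)}U'$, with a
deterministic factor that is uniform in these indices. The columns of $X$ have
norm at most one, so $\norm{X^{\circ2}}\le1$ by the Schur test.

Let $Z_1,Z_2,\dots$ be finitely many independent centered variables. Rosenthal's
inequality \cite{Rosenthal} gives $\E|\sum x_nZ_n|^\alpha\le
C_\alpha\norm x^\alpha\max\E|Z_n|^\alpha$ for $\alpha\ge2$. The following bounds
of Bennett and Fuk--Nagaev can be found in \cite{Nagaev}. The first assumes
$\sum\E Z_n^2\le1$, and the second assumes $\alpha\ge2$:
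\begin{align}
 \Pp\Bigl(\Bigl|\sum Z_n\Bigr|>my,\ \max|Z_n|\le y\Bigr)
 &\le2\Bigl(\frac e{my^2}\Bigr)^m,\qquad m,y>0,\label{eq:Bennett}\\
 \Pp\Bigl(\Bigl|\sum Z_n\Bigr|>x\Bigr)
 &\le\frac{C_\alpha}{x^{\alpha}}\sum\E|Z_n|^\alpha
 +2\exp\Bigl(-\frac{c_\alpha x^2}{\sum\E Z_n^2}\Bigr).\label{eq:FN}
\end{align}
For vectors $Z_n$ of fixed dimension and a standard Gaussian vector $\chi$,
Lindeberg's replacement and Gaussian interpolation give
\begin{equation}\label{eq:Lindeberg}
 \Bigl|\E\phi\Bigl(\sum Z_n\Bigr)-\E\phi(\chi)\Bigr|
 \le C\norm\phi_{C^3}\Bigl(\sum\E\norm{Z_n}^3
 +\Bigl\lVert\sum\E Z_nZ_n^\top-I\Bigr\rVert\Bigr).
\end{equation}

\section{The outlier map}\label{sec:map}

Two facts are taken from \cite{Jerschow}. First, by Sections~10.1--10.2 there,
for Gaussian weights the matrix $F_{ij}=e^{\beta S_{ij}-\beta^2/2}-1$ satisfies
\begin{equation}\label{eq:Gaussian}
 \norm{PFP/\sqrt\ell}^2\toP E_+,\qquad
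 \nu_{PFP/\sqrt\ell}\Rightarrow\nu_\infty\quad\text{in probability}.
\end{equation}
Second, Section~3 there, which uses \cite{SC}, parametrizes the Stieltjes
transform to the right of the edge. Put
\[
 D(\eta)=1+(a/b+1+\rho)\eta+\rho\eta^2,\qquad
 E(\eta)=\frac{bD(\eta)^2}{\eta(1+\rho\eta)} .
\]
The function $E$ has a unique critical point $\eta_*\in(0,\rho^{-1/2})$. It
decreases from $\infty$ to $E_+$ on $(0,\eta_*)$, and on that interval
\begin{equation}\label{eq:Stieltjes}
 \int\frac{d\nu_\infty(x)}{E(\eta)-x}=\frac\eta{bD(\eta)} .
\end{equation}

For $s>\sqrt{E_+}$, define the strictly decreasing function
$g(s):=\int s(s^2-x)^{-1}\,d\nu_\infty(x)$.

\begin{lemma}\label{lem:map}
One has $\cK(\theta_*)=\sqrt{E_+}$, and $g(\cK(\theta))=1/\theta$ for all
$\theta>\theta_*$.
\end{lemma}

\begin{proof}
Substitute $\theta^2=b(\rho+1/\eta)$, so that $\eta=b/(\theta^2-\rho b)$. Then
\[
 \sqrt{E(\eta)}=\frac{bD(\eta)}{\eta\theta}
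 =\frac1\theta\Bigl(\theta^2+a+b+\frac{\rho b^2}{\theta^2-\rho b}\Bigr)
 =\cK(\theta).
\]
Hence $\eta_*$ corresponds to $\theta_*$, and $\eta<\eta_*$ corresponds to
$\theta>\theta_*$. Multiplying \eqref{eq:Stieltjes} by $\sqrt{E(\eta)}$ gives
the second claim.
\end{proof}

\section{The tail condition and the largest score}\label{sec:tail}

\begin{lemma}\label{lem:T}
\textup{(a)} If $\pi_\ell(\varepsilon\sqrt\ell\log\ell)\to0$ for one
$\varepsilon>0$, then this holds for every $\varepsilon>0$.

\textup{(b)} If $\pi_\ell(\ell^s)\to0$ for some $s>0$, then
$\E|\xi|^\alpha<\infty$ for all $0<\alpha<3/s$.

\textup{(c)} A finite sixth moment implies \eqref{eq:T}, and \eqref{eq:T}
implies finite moments of all orders below six.
\end{lemma}

\begin{proof}
Fix an integer $L$ and put $n=\lceil\ell/L\rceil$. Splitting each maximum into
$L$ blocks gives $\pi_\ell(x)\le L^3\pi_n(x)$. For large $\ell$ one has
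$\sqrt n\log n\le2L^{-1/2}\sqrt\ell\log\ell$. Since $L$ is arbitrary, (a)
follows. In (b), $\ell\,\Pp(M_\ell>\ell^{s/2})^2\to0$. Therefore
$\Pp(|\xi|>\ell^{s/2})=o(\ell^{-3/2})$, and so
$\Pp(|\xi|>x)=O(x^{-3/s})$. For (c), use
$\pi_\ell(x)\le\ell^3x^{-6}(\E\xi^6)^2$, and apply (b) with $s\downarrow1/2$.
\end{proof}

Condition \eqref{eq:T} is assumed from here to the end of
Section~\ref{sec:completion}. By Rosenthal's inequality, the entries of $Q$ and
$K$ have uniformly bounded moments of order $11/2$. Since
$\frac38\cdot\frac{11}2>2$, with high probability
\begin{equation}\label{eq:entries}
 \text{all entries of }W^Q,\ W^K,\ Q,\ K\text{ have modulus at most }\ell^{3/8}.
\end{equation}
The columns of $Q$ and $K$ are independent, although the rows need not be.

\begin{lemma}\label{lem:scores}
For every input, $\max_{i,j}|S_{ij}|=o_\Pp(\log\ell)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:Bennett} to $Q_{ih}=\sum_rX_{ir}W^Q_{rh}$ with $m=30$ and
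$y=2^n\ell^{1/20}$. Summing over $n\ge0$, $i$ and $h$ shows that, with
probability $1-O(\ell^{-1})$,
\[
 \norm{Q_{\cdot h}}_\infty\le60\max\{\norm{W^Q_{\cdot h}}_\infty,\ell^{1/20}\}
 \quad\text{for all }h .
\]
The same holds for $K$. By Lemma~\ref{lem:T}(a),
\[
 \Pp\Bigl(\max_h\norm{W^Q_{\cdot h}}_\infty\norm{W^K_{\cdot h}}_\infty
 >\varepsilon\sqrt d\log d\Bigr)
 \le\frac pd\,\pi_d(\varepsilon\sqrt d\log d)\to0 .
\]
Together with \eqref{eq:entries} and $\frac38+\frac1{20}<\frac12$, this shows
that the variables $Z_{ijh}:=Q_{ih}K_{jh}/\sqrt p$ have maximal modulus
$o_\Pp(\log\ell)$.

Now $S_{ij}=\sum_hZ_{ijh}$ and $\Pp(|Z_{ijh}|>1)\le C\ell^{-5/2}$. The
probability that some pair $(i,j)$ has two terms of modulus above one is
therefore $O(\ell^2p^2\ell^{-5})=o(1)$. The sum
$\sum_hZ_{ijh}1_{\{|Z_{ijh}|\le1\}}$ has mean of modulus at most one. After
centering, \eqref{eq:Bennett} applies to it with $y=2$ and
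$m=\log\ell/\sqrt{\log\log\ell}$. The resulting probability is smaller than any
power of $\ell$, and a union bound finishes the proof.
\end{proof}

Choose a deterministic $T_\ell\to\infty$ with $T_\ell=o(\log\ell)$ such that
$\max|S_{ij}|\le T_\ell$ with high probability, both for the given weights and
for Gaussian ones. Fix a smooth function $\vartheta$ equal to one on
$(-\infty,0]$ and to zero on $[1,\infty)$, and set
\[
 f(x):=e^{\beta x-\beta^2/2}\,\vartheta(x-T_\ell),\qquad
 m_k:=\E f^{(k)}(\chi),\quad\chi\sim\mathcal N(0,1).
\]
For each fixed $k\ge0$,
\begin{equation}\label{eq:f}
 \norm{f^{(k)}}_\infty\lesssim1,\qquad m_k\to\beta^k,
\end{equation}
the latter by dominated convergence. The function $f$ and its derivatives are
applied to matrices entrywise. The main object is the double compression
\[
 Y:=\ell^{-1/2}Pf(S)P .
\]

\section{Removal of the softmax normalization}\label{sec:normalizer}

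\begin{lemma}\label{lem:normalizer}
The row means $N_i:=\ell^{-1}\sum_jf(S_{ij})$ satisfy
\[
 \max_i|N_i-m_0|\toP0,\qquad
 \frac1\ell\sum_i(N_i-m_0)^2=o_\Pp(\ell^{-1/2}).
\]
The same holds for the column means.
\end{lemma}

\begin{proof}
Put $v_i=\norm{Q_{i\cdot}}^2/p$. Rosenthal's inequality gives
$\E|v_i-1|^{5/2}\le C\ell^{-5/4}$, so $\max_i|v_i-1|\le\ell^{-1/20}$ with high
probability. Condition on a matrix $Q$ with this property and fix $i$. Then
\[
 N_i=\phi(w):=\frac1\ell\sum_jf((Xw)_j),\qquad
 w:=W^KQ_{i\cdot}^\top/\sqrt p .
\]
The coordinates of $w$ are independent and have bounded fifth moments. Also
$\norm{\nabla\phi}\lesssim\ell^{-1/2}$ and
$|\partial_r^2\phi|\lesssim\ell^{-1}$ everywhere.

Replace $w_r$ by an independent copy $w_r'$. Let $\Delta_r$ be the change in
$\phi$, and put $\epsilon_r=|w_r-w_r'|/\sqrt\ell$. The difference between
$\Delta_r$ and $\partial_r\phi(w)(w_r'-w_r)$ is
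$\lesssim\epsilon_r\min\{\epsilon_r,1\}$. Hence
\[
 \sum_r\Delta_r^2\lesssim\Bigl(\max_r\epsilon_r^2\Bigr)
 \Bigl(1+\sum_r\min\{\epsilon_r^2,1\}\Bigr).
\]
The first factor has $L^{5/2}$ norm at most
$(\sum_r\E\epsilon_r^5)^{2/5}\le C\ell^{-3/5}$. The second has bounded $L^{10}$
norm, because its terms are independent, lie in $[0,1]$, and have bounded total
mean. The moment form of the Efron--Stein inequality \cite[Theorem~2]{BBLM}
and H\"older's inequality now give
\[
 \E\bigl[|N_i-\E[N_i\mid Q]|^4\bigm|Q\bigr]
 \le C\,\E\Bigl[\Bigl(\sum_r\Delta_r^2\Bigr)^2\Bigm|Q\Bigr]
 \lesssim\ell^{-6/5}.
\]
Both claims thus hold with $\E[N_i\mid Q]$ in place of $m_0$. By
\eqref{eq:Lindeberg},
\[
 |\E[N_i\mid Q]-m_0|\lesssim|v_i-1|+p^{-3/2}\sum_h|Q_{ih}|^3 .
\]
By \eqref{eq:entries}, the right side is uniformly $O(\ell^{-1/20})$ with high
probability. Its mean square over $i$ is $O_\Pp(\ell^{-1})$, since
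$\E(v_i-1)^2\le C/p$ and
$(p^{-3/2}\sum_h|Q_{ih}|^3)^2\le v_ip^{-2}\sum_hQ_{ih}^4$. For the columns,
exchange $Q$ and $K$.
\end{proof}

Interlacing alone would not locate an outlier, so a sharper transfer is needed.

\begin{lemma}\label{lem:transfer}
If $\norm Y=O_\Pp(1)$, then
$\max_{1\le k<\ell}|\sqrt\ell\,s_{k+1}(A)-s_k(Y)|\toP0$.
\end{lemma}

\begin{proof}
With high probability $A=D[N]^{-1}f(S)/\ell$. By Lemma~\ref{lem:normalizer},
the singular values of $A$ and of $f(S)/\ell$ agree up to a uniform factor
$1+o_\Pp(1)$. In an orthonormal basis that begins with $u$, the latter matrix is
\[
 \begin{pmatrix}w&y^\top\\x&C\end{pmatrix}
 =\begin{pmatrix}1&0\\x/w&I\end{pmatrix}
 \begin{pmatrix}w&0\\0&C-xy^\top/w\end{pmatrix}
 \begin{pmatrix}1&y^\top/w\\0&I\end{pmatrix},
\]
where $s_k(\sqrt\ell\,C)=s_k(Y)$ for $k<\ell$. Lemma~\ref{lem:normalizer} gives
$w\toP1$ and $\norm x+\norm y=o_\Pp(\ell^{-1/4})$. The outer factors are
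therefore $I+o_\Pp(1)$, and $\sqrt\ell\,\norm{xy^\top/w}\toP0$. Since
$\norm C\toP0$, the top singular value of the middle factor is $w$ with high
probability. The claim follows.
\end{proof}

\section{Conditioning on the keys}\label{sec:keys}

For a matrix $K\in\R^{\ell\times p}$ put
$\omega_h:=p^{-1/2}\max\{1,\norm{K_{\cdot h}}_\infty\}$. A pair $(K,z)$ with
$z\in\R^\ell$ is called \emph{regular} if
\begin{gather}
 \norm K^2\le\ell\log\ell,\qquad\sum_{j,h}K_{jh}^4\le\ell^2\log\ell,\qquad
 \norm z_\infty\le\log\ell,\label{eq:R1}\\
 \max_h\omega_h\le\ell^{-1/10},\qquad
 \sum_h\omega_h^{7/2}\le\ell^{-1/10},\label{eq:R2}\\
 \norm{K^{\circ2}-J}\le\ell^{9/10},\qquad
 \norm{p^{-1}K^{\circ3}\one-z}\le\ell^{2/5}.\label{eq:R3}
\end{gather}

\begin{lemma}\label{lem:regular}
The pair $(XW^K,\kappa_3c)$ is regular with high probability.
\end{lemma}

\begin{proof}
By \cite{YBK}, $\norm K\le\norm{W^K}=O_\Pp(\sqrt\ell)$. Markov's inequality
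gives the second bound in \eqref{eq:R1}, and $|c_i|\le1$ gives the third. The
first bound in \eqref{eq:R2} follows from \eqref{eq:entries}. For the second,
\[
 \E\norm{K_{\cdot h}}_\infty^{7/2}
 \le\Bigl(\sum_j\E|K_{jh}|^{11/2}\Bigr)^{7/11}\le C\ell^{7/11},
\]
so $\E\sum_h\omega_h^{7/2}\le C\ell^{-5/44}=o(\ell^{-1/10})$.

The columns of $K^{\circ2}-J$ are independent and centered. Their covariance
matrix is $2I+(\E\xi^4-3)X^{\circ2}(X^{\circ2})^\top$, which has bounded norm.
The off-diagonal part of their Gram matrix therefore has expected squared
Frobenius norm $O(\ell^3)$. On the event \eqref{eq:entries}, the diagonal
entries are at most $2\ell+2\ell^{3/4}\norm K^2$. Thus
$\norm{K^{\circ2}-J}=O_\Pp(\ell^{7/8})$.

Finally, $\E K_{jh}^3=\kappa_3c_j$. The truncated variable
$K_{jh}^31_{\{|K_{jh}|\le\ell^{3/8}\}}$ has mean
$\kappa_3c_j+O(\ell^{-15/16})$ and variance $O(\ell^{3/16})$. With
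\eqref{eq:entries}, this gives
$\norm{p^{-1}K^{\circ3}\one-\kappa_3c}^2=O_\Pp(\ell^{3/16})$.
\end{proof}

\section{Gaussian replacement of one weight matrix}\label{sec:replace}

\subsection{A smooth version of the operator norm}

For $B\in\R^{\ell\times\ell}$ and $1\le\tau\le\log^2\ell$, put
\[
 \widehat B:=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad
 \cL_\tau(B):=\frac1\tau\log\frac{\Tr e^{\tau\widehat B}}{2\ell}
 =\frac1\tau\log\Bigl(\frac1\ell\sum_j\cosh(\tau s_j(B))\Bigr).
\]
Then $\norm B-\tau^{-1}\log(2\ell)\le\cL_\tau(B)\le\norm B$. Fix
$\varphi\in C_c^\infty(\R)$ and let $\Psi:=\varphi\circ\cL_\tau$. At a given
point $B$, define
\[
 \varrho:=e^{\tau\widehat B}/\Tr e^{\tau\widehat B},\qquad
 \norm Z_\varrho^2:=\Tr\varrho\widehat Z^2 .
\]
Since $\varrho$ is positive definite with trace one, every finite family
$(Z_e)$ satisfies
\begin{equation}\label{eq:rho-sum}
 \sum_e\norm{Z_e}_\varrho^2\le
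 \max\Bigl\{\Bigl\lVert\sum_eZ_eZ_e^\top\Bigr\rVert,
 \Bigl\lVert\sum_eZ_e^\top Z_e\Bigr\rVert\Bigr\}.
\end{equation}
The next lemma is a variant of the trace inequality in
\cite[Proposition~5.1]{BvH}.

\begin{lemma}\label{lem:derivatives}
Uniformly in $B$ and $\tau$, one has $|D\Psi(B)[Z]|\lesssim\norm Z$. For each
fixed $n\ge2$,
\[
 |D^n\Psi(B)[Z_1,\dots,Z_n]|\lesssim
 \sum_{\mu\ne\nu}\norm{Z_\mu}_\varrho\norm{Z_\nu}_\varrho
 \prod_{\lambda\ne\mu,\nu}\norm{Z_\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z=\Tr e^{\tau\widehat B}$. Then
$|D\mathcal Z[Z]|/\mathcal Z=\tau|\Tr\varrho\widehat Z|\le\tau\norm Z_\varrho
\le\tau\norm Z$. For $n\ge2$, Duhamel's formula expresses
$D^n\mathcal Z/(\tau^n\mathcal Z)$ as a sum, over reorderings of the $Z_\mu$, of
integrals of
\[
 t(s):=\Tr\bigl(\widehat Z_1\varrho^{s_1}\cdots\widehat Z_n\varrho^{s_n}\bigr)
\]
over the simplex $s_\mu\ge0$, $\sum s_\mu=1$. By the three-lines theorem,
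$s\mapsto\sup_{y\in\R^n}|t(s+\mathrm iy)|$ is log-convex, so it is largest at a
vertex. At the vertex $s_\mu=1$, all other powers of $\varrho$ are unitary.
Splitting the remaining power in half and applying Cauchy--Schwarz bounds the
trace by $\norm{Z_\mu}_\varrho\norm{Z_{\mu+1}}_\varrho$ times the operator norms
of the other $Z_\lambda$, with indices read cyclically.

Now $\Psi=\widetilde\varphi(\mathcal Z)$ with
$|\widetilde\varphi^{(k)}(x)|\le C_kx^{-k}$. Fa\`a di Bruno's formula bounds
$D^n\Psi$ by a sum, over partitions of $\{1,\dots,n\}$, of products of
derivatives of $\mathcal Z$, each divided by $\mathcal Z$. The two required
$\varrho$-norms come from a block of size at least two, or else from two
singletons. All other $\varrho$-norms are bounded by operator norms, and
$\tau^n\lesssim1$.
\end{proof}

\subsection{The comparison}

For a deterministic $K$ and for $W\in\R^{d\times p}$, write
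\[
 Y_K(W):=\ell^{-1/2}Pf\bigl(XWK^\top/\sqrt p\bigr)P,\qquad
 B_z:=\frac{m_3\kappa_3}{6\sqrt{\ell p}}\,Pcz^\top P .
\]

\begin{proposition}\label{prop:replace}
Let $W$ have independent entries with the law of $\xi$, and let $G$ be standard
Gaussian. Uniformly over regular pairs $(K,z)$, deterministic matrices $B$, and
$1\le\tau\le\log^2\ell$,
\[
 \bigl|\E\Psi(Y_K(W)+B)-\E\Psi(Y_K(G)+B_z+B)\bigr|\lesssim\ell^{-1/100}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: truncation adapted to the keys.}
Set $L_h:=\ell^{-1/100}/\omega_h\ge\ell^{9/100}$. Let $W'_{rh}$ be
$W_{rh}1_{\{|W_{rh}|\le L_h\}}$, recentered and rescaled to variance one. Let
$\kappa_{k,h}$ be its $k$th cumulant. Since $\E|\xi|^{11/2}<\infty$, one has
$|W'_{rh}|\le3L_h$ and
\begin{equation}\label{eq:cumulants}
 \E(W_{rh}-W'_{rh})^2\le CL_h^{-7/2},\qquad
 |\kappa_{3,h}-\kappa_3|\le CL_h^{-1},\qquad
 |\kappa_{k,h}|\le C_kL_h^{k-4}\quad(k\ge4).
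\end{equation}
By \eqref{eq:f}, \eqref{eq:R1} and \eqref{eq:R2},
\[
 \E\norm{Y_K(W)-Y_K(W')}_{\rm F}^2
 \lesssim\frac1p\sum_h\norm{K_{\cdot h}}^2L_h^{-7/2}
 \lesssim\ell^{7/200-1/10}.
\]
By the first bound of Lemma~\ref{lem:derivatives}, $W$ may be replaced by $W'$.

\smallskip\noindent\emph{Step 2: interpolation.}
Take $G$ independent of $W'$. For $0\le t\le1$ put
\[
 W_t=\sqrt t\,W'+\sqrt{1-t}\,G,\qquad S_t=XW_tK^\top/\sqrt p,\qquad
 H_k=f^{(k)}(S_t).
\]
From now on $\Psi$, its derivatives and $\varrho$ are evaluated at
$Y_K(W_t)+(1-t^{3/2})B_z+B$. It suffices to show that
$|\frac d{dt}\E\Psi|\lesssim\ell^{-1/100}$ uniformly in $t\in(0,1)$.

For $e=(r,h)$, let $\partial_e$ denote differentiation in the $e$th entry of
the argument of $Y_K$. Then
\begin{equation}\label{eq:Z}
 Z_e^{(k)}:=\partial_e^kY_K
 =\ell^{-1/2}p^{-k/2}\,P\,D[X_{\cdot r}^{\circ k}]\,H_k\,
 D[K_{\cdot h}^{\circ k}]\,P,\qquad
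 \norm{Z_e^{(k)}}_{\rm F}\lesssim\omega_h^k .
\end{equation}
The bound holds for every value of the argument. By
Lemma~\ref{lem:derivatives}, so does $|\partial_e^k\Psi|\lesssim\omega_h^k$.

For a centered variable $\zeta$, the cumulant expansion
\cite[Proposition~3.1]{LP} states that
\[
 \E\zeta\phi(\zeta)=\sum_{k=2}^n\frac{\kappa_k(\zeta)}{(k-1)!}\E\phi^{(k-1)}(\zeta)
 +O\bigl(\E|\zeta|^{n+1}\norm{\phi^{(n)}}_\infty\bigr).
\]
Apply it with $n=300$ to each entry of $W'$, and integrate by parts in $G$. The
terms with $k=2$ cancel, leaving
\begin{equation}\label{eq:expansion}
 \frac d{dt}\E\Psi
 =\sum_{k=3}^{300}\frac{t^{k/2-1}}{2(k-1)!}\,
 \E\sum_e\kappa_{k,h}\,\partial_e^k\Psi
 -\frac32\sqrt t\;\E D\Psi[B_z]+\mathcal R .
\end{equation}
Here $|\mathcal R|\lesssim\sum_e(L_h\omega_h)^{301}\lesssim\ell^{-1}$.

\smallskip\noindent\emph{Step 3: the matrices $H_k$ are nearly constant.}
The claim is that, for fixed $k$,
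\begin{equation}\label{eq:flat}
 \E\norm{H_k-m_kJ}\lesssim\ell^{1-1/40}.
\end{equation}
Put $H=H_k-m_kJ$ and $\Gamma=KK^\top/p$, and use
\[
 \norm H^4\le\sum_{i,i',j,j'}H_{ij}H_{ij'}H_{i'j}H_{i'j'} .
\]
Terms with $i=i'$ or $j=j'$ contribute $\lesssim\ell^3$. In any other term, the
vector of the four scores is a sum over $h$ of independent centered vectors.
Its covariance consists of two copies of the principal submatrix of $\Gamma$
indexed by $\{j,j'\}$. The entries of $XW_t$ have bounded third moments, and
\[
 p^{-3/2}\sum_h|K_{jh}|^3\le\Gamma_{jj}\max_h\omega_h\lesssim\ell^{-1/10}.
\]
For four independent standard Gaussian scores the expected product vanishes. By
\eqref{eq:Lindeberg}, the expectation of the term therefore has modulus
\[
 \lesssim\ell^{-1/10}+|\Gamma_{jj}-1|+|\Gamma_{j'j'}-1|+|\Gamma_{jj'}| .
\]
The average of $|\Gamma_{jj}-1|$ over $j$ is at most
$\ell^{-1/2}p^{-1}\norm{(K^{\circ2}-J)\one}\lesssim\ell^{-1/10}$. The average of
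$|\Gamma_{jj'}|$ is at most $\norm\Gamma_{\rm F}/\ell\lesssim\ell^{-1/2}$. Hence
$\E\norm H^4\lesssim\ell^{4-1/10}$, which proves \eqref{eq:flat}.

\smallskip\noindent\emph{Step 4: square sums of the derivatives.}
Put $\bar k=\min\{k,2\}$ and
\[
 \sigma_k^2:=\sum_e\omega_h^{-2(k-\bar k)}\norm{Z_e^{(k)}}_\varrho^2 .
\]
It will be shown that
\begin{equation}\label{eq:sigma}
 \sigma_k\lesssim1\quad(k\ge1),\qquad\E\sigma_2\lesssim\ell^{-1/40}.
\end{equation}
For $k\ge2$, bound the $\varrho$-norm by the Frobenius norm. Since
$\sum_{i,r}X_{ir}^{2k}\le\ell$, this gives
$\sigma_k^2\lesssim p^{-2}\sum_{j,h}K_{jh}^4\lesssim1$.

The other two bounds use \eqref{eq:rho-sum}. It is enough to test on unit
vectors $v\perp\one$. For $k=1,2$, the inequalities $\norm{X^{\circ k}}\le1$ and
$\sum_rX_{ir}^{2k}\le1$ give
\begin{align}
 \sum_e\norm{(Z_e^{(k)})^\top v}^2
 &\le\frac1{\ell p^k}\sum_{j,h}K_{jh}^{2k}
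 \sum_r\Bigl(\sum_iX_{ir}^kv_i(H_k)_{ij}\Bigr)^2
 \lesssim\frac1{\ell p^k}\sum_{j,h}K_{jh}^{2k}\lesssim\ell^{1-k},\notag\\
 \sum_e\norm{Z_e^{(k)}v}^2
 &\le\frac1{\ell p^k}\sum_{i,h}
 \Bigl(\sum_j(H_k)_{ij}v_jK_{jh}^k\Bigr)^2 .\label{eq:right}
\end{align}
For $k=1$, \eqref{eq:right} is $\lesssim\norm K^2/p\lesssim1$. For $k=2$, write
$K_{jh}^2=1+(K_{jh}^2-1)$. Then \eqref{eq:right} is
\[
 \lesssim\ell^{-2}\bigl(\norm{H_2v}^2+\norm{K^{\circ2}-J}^2\bigr)
 \le\ell^{-2}\norm{H_2-m_2J}^2+\ell^{-1/5},
\]
because $Jv=0$. This is where the compression is needed. Now \eqref{eq:flat}
completes the proof of \eqref{eq:sigma}.

\smallskip\noindent\emph{Step 5: terms with at least two factors.}
By the chain rule, $\partial_e^k\Psi-D\Psi[Z_e^{(k)}]$ is a linear combination
of terms $D^n\Psi[Z_e^{(k_1)},\dots,Z_e^{(k_n)}]$ with $n\ge2$ and
$k_1+\dots+k_n=k$. The matrix $\varrho$ does not depend on $e$. Hence
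Lemma~\ref{lem:derivatives}, \eqref{eq:Z} and Cauchy--Schwarz give
\[
 \sum_e|\kappa_{k,h}|\,\bigl|\partial_e^k\Psi-D\Psi[Z_e^{(k)}]\bigr|
 \lesssim\sum_{\substack{k_1,k_2\ge1\\k_1+k_2\le k}}
 \max_h\bigl(|\kappa_{k,h}|\,\omega_h^{k-\bar k_1-\bar k_2}\bigr)\,
 \sigma_{k_1}\sigma_{k_2}.
\]
For $k\ge5$, the maximum is at most
$C\max_h(L_h\omega_h)^{k-4}\le C\ell^{-1/100}$. For $k=3,4$ the cumulants are
bounded. Either the exponent of $\omega_h$ is positive, which gains a factor
$\ell^{-1/10}$, or one of $k_1,k_2$ equals two. By \eqref{eq:sigma}, the
expectation of the whole sum is $\lesssim\ell^{-1/100}$.

\smallskip\noindent\emph{Step 6: terms with one factor.}
These terms are linear in $Z_e^{(k)}$, and
\[
 \sum_e\kappa_{k,h}Z_e^{(k)}
 =\ell^{-1/2}P\,D[X^{\circ k}\one]\,H_k\,D[y^{(k)}]\,P,\qquad
 y_j^{(k)}:=p^{-k/2}\sum_h\kappa_{k,h}K_{jh}^k .
\]
The entries of $X^{\circ k}\one$ have modulus at most one. Therefore
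\begin{equation}\label{eq:linear}
 \norm{\ell^{-1/2}D[X^{\circ k}\one]\,H_k\,D[y]}_{\rm F}\lesssim\norm y
 \qquad\text{for every }y\in\R^\ell .
\end{equation}
Let $\zeta_j=p^{-2}\sum_hK_{jh}^4$. Then $\sum_j\zeta_j\lesssim1$ and
$\zeta_j\le\Gamma_{jj}\max_h\omega_h^2\lesssim\ell^{-1/5}$. For $k\ge4$,
\eqref{eq:cumulants} and $L_h\omega_h\le1$ give $|y_j^{(k)}|\le C_k\zeta_j$.
Thus $\norm{y^{(k)}}\lesssim\ell^{-1/10}$, and these terms are negligible.

For $k=3$, Cauchy--Schwarz gives
$\sum_j(p^{-3/2}\sum_h|K_{jh}|^3)^2\le\sum_j\Gamma_{jj}\zeta_j\lesssim1$.
Together with \eqref{eq:cumulants} and \eqref{eq:R3}, this yields
\[
 \norm{y^{(3)}-\kappa_3z/\sqrt p}\lesssim\ell^{-9/100}.
\]
By \eqref{eq:linear}, $y^{(3)}$ may be replaced by $\kappa_3z/\sqrt p$.
Replacing $H_3$ by $m_3J$ then costs $\lesssim\ell^{-1}\norm{H_3-m_3J}$. Since
$X^{\circ3}\one=c$, \eqref{eq:flat} gives
\[
 \E\Bigl\lVert\sum_e\kappa_{3,h}Z_e^{(3)}-6B_z\Bigr\rVert\lesssim\ell^{-1/40}.
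\]
The coefficient of the $k=3$ term in \eqref{eq:expansion} is $\sqrt t/4$. Its
main part is therefore $\frac32\sqrt t\,\E D\Psi[B_z]$, which cancels the
explicit term in \eqref{eq:expansion}. All that remains is
$\lesssim\ell^{-1/100}$.
\end{proof}

\section{A rank-one deformation of the Gaussian model}\label{sec:spike}

Let $Y_G$ be the matrix $Y$ for Gaussian weights, with the same function $f$.
It equals $PFP/\sqrt\ell$ with high probability, so \eqref{eq:Gaussian} applies
to it. The outlier equation below is the usual one for low-rank deformations
\cite{BBP,BGN}. Invariance under permutations takes the place of the isotropy
assumed in \cite{BGN}.

\begin{lemma}\label{lem:spike}
Let $v\perp\one$ be a deterministic unit vector with
$\norm v_\infty=O(\ell^{-1/2})$. For every $\theta>0$,
\[
 \norm{Y_G+\theta vv^\top}\toP\cK\bigl(\max\{\theta,\theta_*\}\bigr).
\]
\end{lemma}

\begin{proof}
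Fix $s>\sqrt{E_+}$, and work on the high-probability event
$\norm{Y_G}\le(s+\sqrt{E_+})/2$. Let $R=(s-\widehat Y_G)^{-1}$, with
$\ell\times\ell$ blocks $R_{\mu\nu}$. The first goal is
\begin{equation}\label{eq:isotropic}
 v^\top R_{11}v\toP g(s),\qquad v^\top R_{22}v\toP g(s),\qquad
 v^\top R_{12}v\toP0 .
\end{equation}
The law of $Y_G$ is invariant under separate permutations of its rows and
columns. The left and right copies of $v$ may therefore be permuted uniformly,
independently of each other and of $Y_G$.

Sample $y_1,\dots,y_\ell$ independently from the empirical law of the entries
of $\sqrt\ell\,v$. This law has mean zero, variance one and uniformly bounded
support. Rearrange $\sqrt\ell\,v$ into a vector $x$ ordered in the same way as
$y$, with ties broken at random. Then $x$ is a uniform permutation of
$\sqrt\ell\,v$. Moreover, $\ell^{-1}\norm{x-y}_1$ is the $L^1$ distance between
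the two empirical distribution functions, so its mean is $O(\ell^{-1/2})$. Thus
the permuted vectors may be replaced by $y/\sqrt\ell$ and an independent copy
$y'/\sqrt\ell$, at a cost $o_\Pp(1)$. Given $R$, the variables
$y^\top R_{\mu\mu}y/\ell$ and $y^\top R_{12}y'/\ell$ have variances
$O(\ell^{-1})$, and their means are $\Tr R_{\mu\mu}/\ell$ and zero. By
\eqref{eq:Gaussian}, $\Tr R_{\mu\mu}/\ell\toP g(s)$. This proves
\eqref{eq:isotropic}.

Put $v_\pm=(v,\pm v)/\sqrt2$. The inequality $\norm{Y_G+\theta vv^\top}<s$ says
that $R^{-1}+\theta v_-v_-^\top-\theta v_+v_+^\top$ is positive definite. By the
Sherman--Morrison formula, this is equivalent to
\[
 \theta\Bigl(v_+^\top Rv_+
 -\frac{\theta(v_+^\top Rv_-)^2}{1+\theta v_-^\top Rv_-}\Bigr)<1 .
\]
By \eqref{eq:isotropic}, the left side tends to $\theta g(s)$. Hence, with high
probability, the norm is below $s$ if $\theta g(s)<1$ and at least $s$ if
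$\theta g(s)>1$. The norm is also at least $\sqrt{E_+}-o_\Pp(1)$, because a
rank-one perturbation preserves the bulk law. Lemma~\ref{lem:map} identifies
the limit.
\end{proof}

\section{Completion of the proof of Theorem~\ref{thm:main}}
\label{sec:completion}

\subsection{Replacing both weight matrices}

Condition on $K$. By Lemma~\ref{lem:regular}, Proposition~\ref{prop:replace}
applies with $z=\kappa_3c$ on an event of high probability. It replaces $W^Q$
by a Gaussian matrix and adds the deterministic matrix
\[
 \Theta:=\frac{m_3\kappa_3^2}{6\sqrt{\ell p}}\,Pcc^\top P,\qquad
 \norm\Theta=\theta_\ell+o(1).
\]
Next condition on the resulting Gaussian query matrix $Q$, and transpose. The
function $\Psi$ is invariant under transposition. The pair $(Q,0)$ is regular
with high probability, by Lemma~\ref{lem:regular} for the Gaussian law. A
second application of the proposition therefore replaces $W^K$ and adds
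nothing. Consequently, for all deterministic $B=B_\ell$, all
$\varphi\in C_c^\infty(\R)$ and all $1\le\tau=\tau_\ell\le\log^2\ell$,
\begin{equation}\label{eq:comparison}
 \E\varphi\bigl(\cL_\tau(Y+B)\bigr)
 -\E\varphi\bigl(\cL_\tau(Y_G+\Theta+B)\bigr)\longrightarrow0 .
\end{equation}
In particular, if the second $\cL_\tau$ converges in probability to a constant,
then the first converges to the same constant.

\subsection{The top singular value}

The sequence $\theta_\ell$ is bounded, so it suffices to treat subsequences on
which $\theta_\ell\to\theta$. If $\theta=0$, then $\norm\Theta\to0$. If
$\theta>0$, then $v=Pc/\norm{Pc}$ satisfies the hypothesis of
Lemma~\ref{lem:spike}, and $\norm{\Theta-\theta vv^\top}\to0$. In both cases
$\norm{Y_G+\Theta}\toP\cK(\max\{\theta,\theta_*\})$. Taking $B=0$ and
$\tau=\log^2\ell$ in \eqref{eq:comparison} gives
\begin{equation}\label{eq:top}
 s_1(Y)-\cK\bigl(\max\{\theta_\ell,\theta_*\}\bigr)\toP0 .
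\end{equation}

\subsection{The remaining singular values}

Take $B=-\Theta$. With $\tau=\log^2\ell$, \eqref{eq:comparison} gives
$\norm{Y-\Theta}\toP\sqrt{E_+}$. Since $\Theta$ has rank at most one,
$s_2(Y)\le\sqrt{E_+}+o_\Pp(1)$. With a fixed $\tau\ge1$, it gives
\[
 \int\cosh(\tau\sqrt x)\,d\nu_{Y-\Theta}(x)\toP
 \int\cosh(\tau\sqrt x)\,d\nu_\infty(x).
\]
With high probability these measures are supported in $[0,E_++1]$. By
analyticity in $\tau$, a measure on that interval is determined by these
integrals at rational $\tau\ge1$. Hence $\nu_{Y-\Theta}$, and with it $\nu_Y$,
converges weakly in probability to $\nu_\infty$. This law charges every
neighborhood of $E_+$, so $s_{k_\ell}(Y)\ge\sqrt{E_+}-o_\Pp(1)$. Therefore
\[
 \max_{2\le k\le k_\ell}|s_k(Y)-\sqrt{E_+}|\toP0 .
\]
Lemma~\ref{lem:transfer} carries this statement, the bulk law and
\eqref{eq:top} over to $A$. This proves Theorem~\ref{thm:main}.

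\section{Necessity of the tail condition}\label{sec:necessity}

In this section $X=X^\pm$, and only two moments of $\xi$ are assumed. The
entries $Q_{ih}=(-1)^iW^Q_{ih}$ and $K_{jh}=(-1)^jW^K_{jh}$ are independent.

\subsection{A large attention weight closes the gap}

\begin{lemma}\label{lem:gap}
If $s_2(A)\toP0$, then $\max_{i,j}A_{ij}\toP0$.
\end{lemma}

\begin{proof}
Let $Z$ be a linear combination of independent copies of $\xi$ with $\E Z^2=1$.
Symmetrization, Jensen's inequality and Khintchine's inequality give
$\E|Z|\ge c_0\E|\xi|$ with an absolute constant $c_0>0$. Since
$\E|Z|/2=\E Z_+\le\Pp(Z>0)^{1/2}$, and likewise for $-Z$, both signs have
probability at least $2\delta$, where $\delta>0$ depends only on the law of
$\xi$.

Apply Hoeffding's inequality conditionally on $Q$, and then conditionally on
$K$. With high probability, every row of $S$ has at least $\delta\ell$
nonnegative entries, and every column has at least $\delta\ell$ nonpositive
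entries. On this event, each $j$ has a set $I_j$ of at least $\delta\ell$ rows
$i'$ with $A_{i'j}\le1/(\delta\ell)$.

Suppose that $A_{ij}\ge\varepsilon$. For large $\ell$ one has $i\notin I_j$, so
$e_i$ and $y=|I_j|^{-1/2}\one_{I_j}$ are orthonormal. Using $Au=u$,
\[
 [\,e_i\ \ y\,]^\top A\,[\,e_j\ \ u\,]
 =\begin{pmatrix}A_{ij}&\ell^{-1/2}\\O(\ell^{-1/2})&\sqrt{|I_j|/\ell}\end{pmatrix}.
\]
Since $\norm{[\,e_j\ \ u\,]}\le\sqrt2$, it follows that
$\sqrt2\,s_2(A)\ge\min\{\varepsilon,\sqrt\delta\}-O(\ell^{-1/2})$.
\end{proof}

\subsection{A large product gives a large attention weight}

A large score need not give a large attention weight, since many keys may share
it. The next proof selects a query for which boundedly many keys compete.

\begin{lemma}\label{lem:product}
Let $\alpha\ge2$ and $\E|\xi|^\alpha<\infty$. Suppose that $x=x_\ell$ satisfies,
for large $\ell$,
\[
 x^\alpha\ge\ell^{13/5},\qquad\beta x\ge4\sqrt p\log\ell .
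\]
If $\max_{i,j}A_{ij}\toP0$, then $\pi_\ell(x)\to0$.
\end{lemma}

\begin{proof}
Suppose that $\pi_\ell(x)$ is bounded below along a subsequence, and work on
that subsequence. Put $y=\ell^{3/(2\alpha)}$, and define the independent events
\[
 \mathcal B_h:=\bigl\{\norm{Q_{\cdot h}}_\infty\le y
 \text{ and }Q_{ih}K_{jh}>x\text{ for some }i,j\bigr\}.
\]
An entry of maximal modulus among $W^Q_{1h},\dots,W^Q_{\ell h}$, with ties
broken at random, has a uniform position that is independent of its value. The
sign $(-1)^i$ is therefore favorable with probability at least $1/3$, and
\[
 \Pp\bigl(\max_{i,j}Q_{ih}K_{jh}>x\bigr)\ge\frac{\pi_\ell(x)}{3\ell}.
\]
The probability that both $\norm{Q_{\cdot h}}_\infty$ and
$\norm{K_{\cdot h}}_\infty$ exceed $y$ is $(\ell\,o(y^{-\alpha}))^2=o(1/\ell)$.
By the symmetry between $Q$ and $K$, the quantity $\ell\,\Pp(\mathcal B_1)$ is
bounded below. Let $p'=\min\{p,\lceil1/\Pp(\mathcal B_1)\rceil\}$. Then
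$\sum_{h\le p'}\Pp(\mathcal B_h)\le2$, and
$\Pp(\bigcup_{h\le p'}\mathcal B_h)$ is bounded below.

Call row $i$ \emph{tame} if
\[
 \norm{Q_{i\cdot}}^2\le y^2+\ell\sqrt{\log\ell},\qquad
 \sum_h|Q_{ih}|^\alpha\le2\ell^{3/2}.
\]
On $\mathcal B_h$, choose a witnessing pair $(i,j)$ using column $h$ only. The
other columns are independent of this choice. By the inequalities of Markov and
Chebyshev, with conditional probability $1-o(1)$ row $i$ is tame and
$|\sum_{h'\ne h}Q_{ih'}K_{jh'}|\le x/2$. Summed over $h\le p'$, the exceptional
probabilities are $o(1)$. Thus, with probability bounded below, some tame row
$i$ has $\max_j(QK^\top)_{ij}\ge x/2$.

Now condition on $Q$. In a tame row,
\[
 x^2/\norm{Q_{i\cdot}}^2\ge c'\min\{\ell^{11/(5\alpha)},(\log\ell)^{3/2}\}
\]
for a constant $c'>0$. So \eqref{eq:FN} gives
$\Pp((QK^\top)_{ij}>x/4\mid Q)\le C\ell^{-11/10}$. These events are
conditionally independent over $j$. The probability that some tame row has
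eleven or more entries of $QK^\top$ above $x/4$ is therefore at most
$\ell(C\ell^{-1/10})^{11}=o(1)$.

Hence, with probability bounded below, some row of $QK^\top$ has an entry of
size at least $x/2$ and at most ten entries above $x/4$. Relative to the largest
attention weight in that row, the remaining keys have total weight at most
$\ell e^{-\beta x/(4\sqrt p)}\le1$. The largest weight is then at least $1/11$,
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
By Lemma~\ref{lem:gap}, $\max A_{ij}\toP0$. Suppose that $2\le\alpha\le5$ and
$\E|\xi|^\alpha<\infty$. Then Lemma~\ref{lem:product} applies with
$x=\ell^{13/(5\alpha)}\ge\ell^{0.52}$. By Lemma~\ref{lem:T}(b), all moments of
order below $15\alpha/13$ are finite. Starting from $\alpha=2$, finitely many
repetitions reach $\alpha=5$. One more gives $\E|\xi|^{11/2}<\infty$, since
$75/13>11/2$. Lemma~\ref{lem:product} now applies with $\alpha=11/2$ and
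$x=C\sqrt\ell\log\ell$, for a large constant $C$. Lemma~\ref{lem:T}(a) gives
\eqref{eq:T}.
\end{proof}

\section{Critical tails and the square model}\label{sec:square}

\begin{corollary}\label{cor:tails}
Suppose that $\Pp(|\xi|>y)\asymp y^{-6}(\log y)^\lambda$ as $y\to\infty$, with
$\lambda\ge0$. Then \eqref{eq:T} holds if and only if $\lambda<5/2$.
\end{corollary}

\begin{proof}
Put $x=\sqrt\ell\log\ell$, and let $\xi'$ be an independent copy of $\xi$. A
dyadic decomposition in $|\xi|$ gives
\[
 \pi_\ell(x)\le\ell^3\,\Pp(|\xi\xi'|>x)
 \le C\ell^3x^{-6}(\log\ell)^{2\lambda+1}=C(\log\ell)^{2\lambda-5}.
\]
Conversely, fix a large constant $L$. For each power $y$ of $L$ in
$[\ell^{1/5},\ell^{3/10}]$, the event $\{y<M_\ell\le Ly,\ M'_\ell>x/y\}$ has
probability of order $\ell^2x^{-6}(\log\ell)^{2\lambda}$. These events are
disjoint, and their number has order $\log\ell$. Hence
$\pi_\ell(x)\asymp(\log\ell)^{2\lambda-5}$.
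\end{proof}

For example, standardized Student weights give bulk-edge sticking for every
input when they have six degrees of freedom, although their sixth moment is
infinite. With five degrees of freedom the fourth moment is finite and
$\norm S=O_\Pp(\sqrt\ell)$, yet $s_2(A)$ does not tend to zero for
$X=[I_\ell\ 0]$.

In the square model $\ell=d=p$, one has $\cK(\theta)=\cK_\beta(1/\theta)$, where
$\cK_\beta(w)=1/w+aw+bw/(1-bw^2)$ is the function whose minimum gives the edge
in \cite{HCK,Jerschow}. Its values to the left of the minimizer are thus the
outlier locations. For $\beta=1$, \cite[Appendix~A]{Jerschow} gives
$\theta_*^{-2}\approx0.298169$. The bound of Corollary~\ref{cor:iff} becomes
$\kappa_3^2\le6\theta_*\approx10.99$.

A standardized Bernoulli variable with success probability $1/20$ has
$\kappa_3^2=324/19$, which exceeds this bound. For these bounded weights and
$\beta=1$, Theorem~\ref{thm:main} gives
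\[
 \sqrt\ell\,s_2(A)\toP
 \begin{cases}
 \sqrt{E_+}\approx3.002,&X=I_\ell,\\[2pt]
 \cK(54/19)\approx3.496,&X=X^\pm .
 \end{cases}
\]
Changing the sign of every second token therefore moves one singular value out
of the bulk, while the bulk law stays the same.

\end{document}
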